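# NORMALIZED CUTS AND INVERSE EXIT TIMES: A PROOF BY COMPLETING SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized cut of a cluster in a weighted graph is close to the rate at which a random walk leaves the cluster. Gavish and Nadler proved that the difference lies between $0$ and $16\varepsilon^2/\Gamma^A$ when $\varepsilon<\Gamma^A/8$, where $\varepsilon$ measures how strongly the cluster is attached to the rest of the graph and $\Gamma^A$ is its internal spectral gap. We give a proof of a few lines, in which matrix perturbation theory is replaced by one quadratic inequality between real numbers. The proof applies to every $\varepsilon$, reduces the constant from $16$ to $1$, and also yields their refined error bound. Changing one step gives the optimal constant $1/4$.

**Key words.** normalized cut, Markov chain, characteristic exit time, spectral gap, Rayleigh quotient

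**AMS subject classifications.** 15A42, 60J10, 62H30

## 1. Introduction

Many clustering methods encode data as a weighted graph and search for sets of nodes that are only loosely tied to their complement. A standard score for such a set is the *normalized cut* of Shi and Malik [10], which Meila and Shi [9] interpreted as a one-step escape probability of a random walk. Gavish and Nadler [5] showed that it also governs escape over long times. For a cluster $A$ weakly connected to its complement $B$,

$$
Ncut(A,B)\approx \frac{1}{\tau_{A\to B}}, \tag{1.1}
$$

where $\tau_{A\to B}$ is the characteristic exit time, and the error is quadratic in the connection strength.

Their proof rests on two perturbation theorems for matrix pairs from [11]. The first produces an eigenvalue near the predicted value, after a block diagonalization and the computation of a separation constant. The second shows that this eigenvalue is the one defining $\tau_{A\to B}$.

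The purpose of this paper is to prove their theorem without these steps. The maximizer of the relevant Rayleigh quotient gains over the constant vector by avoiding nodes with strong outside connections, and it pays for being nonconstant through the spectral gap. By completing squares at each node, we show that the gain exceeds the payment by at most a quadratic term. The only outside tool is the Rayleigh principle for symmetric matrices.

Comparisons of this type have a long history. They occur in the study of quasi-stationary distributions [1, 2, 3] and, closest to our argument, in the concentration inequalities of Guillin, Léonard, Wu, and Yao [6] and of Gao, Guillin, and Wu [4]. Section 4.3 describes what is shared with these works.

Section 2 fixes the notation, and section 3 states the theorem. Section 4 discusses its scope, and section 5 solves an example showing that the constants are optimal. The proof, in section 6, can be read directly after section 3.

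## 2. Preliminaries

Let $V$ be a finite set of nodes, and let $W$ be a symmetric matrix of nonnegative affinities. Fix a partition $V=A\uplus B$ into nonempty sets.

**2.1. The normalized cut.** For $S\subseteq V$, put $W^{i,S}=\sum_{j\in S}W_{i,j}$ and $W^{A,S}=\sum_{i\in A}W^{i,S}$. We assume $W^{i,A}>0$ for all $i\in A$, which is automatic under the convention $W_{i,i}>0$ of [5].

DEFINITION 2.1. *The normalized cut of $A$, and the multiway normalized cut of a partition $V=A_1\uplus\dots\uplus A_s$, are*

$$
Ncut(A,B)=\frac{W^{A,B}}{W^{A,A}+W^{A,B}},\qquad
MNcut=\sum_{j=1}^s Ncut(A_j,A_j^c).
$$

**2.2. Notation.** For $i,j\in A$, set

$$
P_{i,j}=\frac{W_{i,j}}{W^{i,A}},\qquad
\pi_i=\frac{W^{i,A}}{W^{A,A}},\qquad
v_i=\frac{W^{i,B}}{W^{i,A}},\qquad
\varepsilon=\max_{i\in A}v_i .
$$

Thus $P$ is the random walk confined to $A$, $\pi$ is its stationary distribution, and $\varepsilon$ is the connectivity parameter of [5]. For $f\in\mathbb R^A$ we write $\mathbb E[f]=\sum_i\pi_if_i$. Products of vectors are entrywise, and scalars are identified with constant vectors. With $m=\mathbb E[v]=W^{A,B}/W^{A,A}$, we have

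$$
Ncut(A,B)=\frac{m}{1+m}. \tag{2.1}
$$

Since $\pi_iP_{i,j}$ is symmetric in $i$ and $j$, the matrix $P$ is self-adjoint for the inner product $\mathbb E[fg]$. Its largest eigenvalue is $1$, with the constant vector as an eigenvector. When $|A|\ge2$, let $\lambda_2^A$ be its second largest eigenvalue. The spectral gap $\Gamma^A=1-\lambda_2^A$ is positive exactly when $A$ is connected.

**2.3. The exit time.** Replace $B$ by one absorbing state $b$. Let $W^A=(W_{i,j})_{i,j\in A}$ and $D=\operatorname{diag}(W^{i,A}+W^{i,B})_{i\in A}$. The random walk on $A\cup\{b\}$ has the Markov matrix

$$
\begin{pmatrix} D^{-1}W^A & D^{-1}(W^{i,B})_{i\in A}\\ 0&1\end{pmatrix}. \tag{2.2}
$$

Its eigenvalues are real, because $D^{-1}W^A$ is similar to the symmetric matrix $D^{-1/2}W^AD^{-1/2}$. List them with multiplicity as $1=\lambda_1^{A\cup b}\ge\lambda_2^{A\cup b}\ge\cdots$. As in [5], the *characteristic exit time* is defined by

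$$
\frac1{\tau_{A\to B}}=1-\lambda_2^{A\cup b}, \tag{2.3}
$$

with $\tau_{A\to B}=\infty$ if the right-hand side vanishes.

## 3. Main result

THEOREM 3.1. *Let $V=A\uplus B$ be as in section 2, with any $\varepsilon\ge0$.*

1. *The normalized cut satisfies*
$$
\frac1{\tau_{A\to B}}\le Ncut(A,B). \tag{3.1}
$$

2. *If $A$ is connected and $|A|\ge 2$, then*
$$
Ncut(A,B)-\frac1{\tau_{A\to B}}\le\frac{\mathbb E[v^2]}{\Gamma^A}\le\frac{\varepsilon^2}{\Gamma^A}. \tag{3.2}
$$

For $\varepsilon>0$, write $Ncut(A,B)=1/\tau_{A\to B}+\varepsilon^2\mathcal R(\varepsilon)$. The theorem gives $0\le\mathcal R(\varepsilon)\le1/\Gamma^A$. It therefore contains [5, Theorem 3.1], which asserts (3.1) together with $0\le \mathcal R(\varepsilon)\le16/\Gamma^A$ for $0<\varepsilon<\Gamma^A/8$. The assumption in [5] that $\lambda_2^A$ dominates the other nontrivial eigenvalues in absolute value is not needed. If $|A|=1$, then $\Gamma^A$ is undefined and (3.1) is an equality.

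Summing over the clusters of a partition gives the following, which contains Corollary 3.1 and equation (4.1) of [5].

COROLLARY 3.2. *Let $V=A_1\uplus\dots\uplus A_s$, $s\ge2$, where each $A_j$ is connected, has at least two nodes, and has connectivity parameter at most $\varepsilon$. Then*

$$
0\le MNcut-\sum_{j=1}^s\frac1{\tau_{A_j\to A_j^c}}\le\varepsilon^2\sum_{j=1}^s\frac1{\Gamma^{A_j}} .
$$

## 4. Discussion

**4.1. Limitations.** Although (3.2) holds for every $\varepsilon$, it is most useful for weak connections. Combining $\mathbb E[v^2]\le\varepsilon m$ with (2.1) and (6.6) below gives

$$
\Big(1-\frac{\varepsilon}{\Gamma^A}\Big)Ncut(A,B)\le\frac1{\tau_{A\to B}}\le Ncut(A,B).
$$

So the relative error in (1.1) is at most $\varepsilon/\Gamma^A$, a guarantee that becomes empty when $\varepsilon\ge\Gamma^A$.

**4.2. Sharpness of the upper bound.** In [5, section 4.2] the residual bound is refined to $16\min\{2\mathbb Q_{A\to B},1\}/\Gamma^A$, where $\mathbb Q_{A\to B}=\varepsilon^{-1}\mathbb E[v/(1+v)]$. This also follows from (3.2). Indeed, $v_i^2\le\varepsilon(1+\varepsilon)\,v_i/(1+v_i)$ for each $i$, so

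$$
\mathcal R(\varepsilon)\le\frac{1}{\Gamma^A}\min\{(1+\varepsilon)\mathbb Q_{A\to B},\,1\}. \tag{4.1}
$$

In the range considered in [5] we have $\varepsilon<\Gamma^A/8\le1/4$, and hence $1+\varepsilon<2$.

The best constant in front of $\varepsilon^2/\Gamma^A$ is given by the next statement, which is not needed for Theorem 3.1.

PROPOSITION 4.1. *Let $A$ be connected with $|A|\ge2$, and put $\delta=\max_i v_i-\min_i v_i$. Then*

$$
Ncut(A,B)-\frac1{\tau_{A\to B}}\le\frac{\delta^2}{4\Gamma^A}\le\frac{\varepsilon^2}{4\Gamma^A}. \tag{4.2}
$$

**4.3. Comparison to previous arguments.** The Rayleigh quotient and the one-line proof of (3.1) are the same as in [5, sections 6.1–6.2]. Section 6.3 below replaces the rest of that proof, including its appendix. Using a spectral gap to control the principal eigenvector of an absorbed chain goes back at least to Aldous and Brown [1, Lemma 10]; see also [3, Proposition 2.1] and [2, Lemma 2.8].

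We know of no other published proof of the theorem of [5], but three known methods can be adapted to it.

- The Temple–Kato inequality [7, 12] bounds the error of a Rayleigh quotient by a squared residual divided by an eigenvalue separation. Besides that inequality, this route needs a residual computation, a min-max estimate of $\lambda_3^{A\cup b}$, and a smallness condition that keeps the separation positive.
- Gao, Guillin, and Wu [4, (2.7) and Proposition 2.5] estimate quantities such as our $\mathbb E[v(1-f^2)]$ by expanding $f$ around its mean. They bound a linear term by Cauchy–Schwarz and a quadratic term by a supremum norm. In our setting the second term must then be absorbed into the gap, which again calls for a smallness condition.
- Guillin, Léonard, Wu, and Yao [6, Theorem 3.1] use the spectral gap to bound a total variation distance. This needs no smallness, but it sees only the range of $v$ and so does not give the refined bound of [5]. Proposition 4.1 is an adaptation of their estimate, and the constant $1/4$ should be credited to it.

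Our proof follows the variational strategy of [4, 6]. The step that we have not seen elsewhere is the scalar inequality (6.4). It uses the component of the constant vector orthogonal to $f$, rather than the component of $f$ orthogonal to the constants. Its average cancels the spectral gap term exactly. One estimate thus gives both the theorem of [5] and its refinement, with no further eigenvalue to locate and no smallness condition to verify.

## 5. An explicit example

Take $A=\{1,2\}$ and $B=\{3\}$. Fix $0<q<1$, $0<\gamma\le1$, and $0\le\theta<1$. Let $\pi=(1-q,q)$ and $v=(\theta\varepsilon,\varepsilon)$ with $\varepsilon>0$, and define

$$
W_{i,j}=(1-\gamma)\pi_i\mathbf 1_{\{i=j\}}+\gamma\pi_i\pi_j,\qquad W_{i,3}=W_{3,i}=\pi_iv_i,\qquad W_{3,3}=1
$$

for $i,j\in A$. Then $\pi$ and $v$ have the meaning given in section 2.2, and $\Gamma^A=\gamma$. The variance of $v$ is $\sigma^2=q(1-q)(1-\theta)^2\varepsilon^2$.

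In the orthonormal basis $1,\ (v-m)/\sigma$, the operators $P$ and $\operatorname{diag}(v)$ have matrices

$$
\begin{pmatrix}1&0\\0&1-\gamma\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}m&\sigma\\ \sigma&m'\end{pmatrix},\qquad m'=v_1+v_2-m .
$$

The eigenvalue $\lambda=\lambda_2^{A\cup b}$ solves $\det(\lambda\operatorname{diag}(1+v)-P)=0$, that is,

$$
\big(\lambda(1+m)-1\big)\big(\lambda(1+m')-1+\gamma\big)=\lambda^2\sigma^2 .
$$

By (2.1) and (2.3), the first factor equals $(1+m)(Ncut(A,B)-1/\tau_{A\to B})$. As $\varepsilon\to0$ we have $m,m'\to0$, and $\lambda\to1$ by (3.1). Therefore

$$
Ncut(A,B)-\frac1{\tau_{A\to B}}=(1+o(1))\,q(1-q)(1-\theta)^2\,\frac{\varepsilon^2}{\Gamma^A}. \tag{5.1}
$$

For $\theta=0$, the ratio of (5.1) to $\mathbb E[v^2]/\Gamma^A$ tends to $1-q$. Since $q$ may be arbitrarily small, the first inequality in (3.2) has the optimal constant. For $\theta=0$ and $q=1/2$, (5.1) shows that the constant $1/4$ in (4.2) is optimal.

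The three-state chain behind the experiment in [5, section 5] is the case $q=1/2$, $\gamma=1/4$, $\theta=1/10$. Here (5.1) has coefficient $0.2025$, in agreement with the value of about $0.2$ reported in [5].

## 6. Proof of the main result

We abbreviate $\lambda=\lambda_2^{A\cup b}$ and $\Gamma=\Gamma^A$.

**6.1. Passing to a Rayleigh quotient.** The Markov matrix (2.2) is block triangular, so $\lambda$ is the largest eigenvalue of $D^{-1}W^A$, and $\lambda\le1$. The Rayleigh principle for $D^{-1/2}W^AD^{-1/2}$ gives

$$
\lambda=\max_{f\ne0}\frac{f^\top W^Af}{f^\top Df}=\max_{f\ne0}\frac{\mathbb E[f\,Pf]}{\mathbb E[(1+v)f^2]}, \tag{6.1}
$$

where we divided the numerator and denominator by $W^{A,A}$. By (2.1) and (2.3), the quantity to be bounded is

$$
Ncut(A,B)-\frac1{\tau_{A\to B}}=\lambda-\frac1{1+m}. \tag{6.2}
$$

**6.2. Lower bound.** Choosing $f=1$ in (6.1) gives $\lambda\ge1/(1+m)>0$, which proves (3.1).

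**6.3. Upper bound.** Let $f$ attain the maximum in (6.1), scaled so that $\mathbb E[f^2]=1$, and put $c=\mathbb E[f]$. Expanding the squares shows that

$$
\mathbb E[(f-c)^2]=\mathbb E[(1-cf)^2]=1-c^2 ,
$$

and in particular $c^2\le1$. The self-adjoint operator $P$ fixes the constants, and $f-c$ is orthogonal to them. Hence

$$
\mathbb E[f\,Pf]\le c^2+(1-\Gamma)(1-c^2)=1-\Gamma(1-c^2). \tag{6.3}
$$

At every node $i\in A$,

$$
v_i(1-f_i^2)\;\le\;2v_i(1-cf_i)\;\le\;\frac{v_i^2}{\Gamma}+\Gamma(1-cf_i)^2 , \tag{6.4}
$$

because the two successive differences are $v_i\big((f_i-c)^2+1-c^2\big)\ge0$ and $\big(v_i-\Gamma(1-cf_i)\big)^2/\Gamma\ge0$. Averaging over $\pi$ gives

$$
\mathbb E[v(1-f^2)]\le\frac{\mathbb E[v^2]}{\Gamma}+\Gamma(1-c^2). \tag{6.5}
$$

Now $1+m=\mathbb E[(1+v)f^2]+\mathbb E[v(1-f^2)]$. Multiply this by $\lambda$, and use the maximality of $f$, then (6.3), (6.5), and $0<\lambda\le1$:

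$$
\lambda(1+m)=\mathbb E[f\,Pf]+\lambda\,\mathbb E[v(1-f^2)]\le1+\frac{\mathbb E[v^2]}{\Gamma}.
$$

In view of (6.2), this says that

$$
Ncut(A,B)-\frac1{\tau_{A\to B}}\le\frac{\mathbb E[v^2]}{(1+m)\,\Gamma}. \tag{6.6}
$$

Since $m\ge0$ and $0\le v_i\le\varepsilon$, Theorem 3.1 follows. $\square$

**6.4. The optimal constant.** To prove Proposition 4.1, keep $f$ and $c$ as above, and let $a=(\max_iv_i+\min_iv_i)/2$. Then $|v_i-a|\le\delta/2$, $\mathbb E[1-f^2]=0$, and $\mathbb E[(1\pm f)^2]=2\pm2c$. The Cauchy–Schwarz inequality, used as in the classical comparison of the total variation and Hellinger distances [8], gives

$$
\mathbb E[v(1-f^2)]=\mathbb E[(v-a)(1-f)(1+f)]\le\delta\sqrt{1-c^2}\le\frac{\delta^2}{4\Gamma}+\Gamma(1-c^2).
$$

This is (6.5) with $\delta^2/4$ in place of $\mathbb E[v^2]$. The rest of section 6.3 is unchanged and, since $\delta\le\varepsilon$, yields (4.2). $\square$
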